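# DETERMINISTIC SUBEXPONENTIAL-TIME APPROXIMATION OF GAUSSIAN RECTANGLE PROBABILITIES AND OF VOLUMES OF POLYTOPES WITH POLYNOMIALLY MANY FACETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian joint chance constraints are usually evaluated by randomized integration, so their computed linearizations are not certain to be valid cuts. Guaranteed cuts for the logarithm of the probability call for deterministic integration with small *relative* error. We consider the integral of $e^{-q}$, with $q$ a convex quadratic, over a polyhedron given by $m$ rational inequalities in $\mathbb R^n$. The polyhedron has nonempty interior, and is bounded unless $q$ is strictly convex. We approximate this integral deterministically within a factor $e^{\pm\varepsilon}$, in time $\exp(O(n^{3/4}\log^{13}(mn/\varepsilon)))$ times a polynomial in the input size. The result covers Gaussian rectangle probabilities of any magnitude and any covariance. It also covers volumes of polytopes, for which it appears to be the first deterministic bound that is subexponential when $m$ and $1/\varepsilon$ are polynomial in $n$. As an application, we obtain a guaranteed lower oracle for nondegenerate Gaussian joint chance constraints on compact sets.

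**Key words.** Joint Chance Constraints, Lower Oracles, Multivariate Normal Probabilities, Volume of Polytopes, Derandomization

**AMS subject classifications.** 52B55, 65D30, 68W25, 90C15

## 1. Introduction and Motivation.

Many planning models require several uncertain quantities, such as the successive levels of a reservoir, to stay within bounds simultaneously with probability at least $p$. With a Gaussian vector $\xi\in\mathbb R^n$ and a decision $x$, the requirement is the convex constraint [22]

$$c(x):=\log p-\log\varphi(x)\le0,\qquad \varphi(x):=\mathbb P[z^-+Ax\le\xi\le z^++Ax].\tag{1.1}$$

In practice $\varphi$ is estimated by a randomized code [14], and the resulting linearizations can lie above $c$. Van Ackooij and Sagastizábal [23] designed bundle methods that tolerate such *upper* oracles. Their bound on the oracle error [23, §5.6] needs the code to meet its requested accuracy, which holds only in a statistical sense. It also needs $\varphi$ to stay above a fixed positive level, although $\varphi$ can be exponentially small at infeasible points.

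We ask for the cost of an oracle that needs neither assumption. It must evaluate $\log\varphi$ deterministically, which is a case of computing $\log Z$ for

$$Z=\int_K e^{-q(y)}\,dy,\qquad K=\{y\in\mathbb R^n:\ s_j(y)\ge0,\ j=1,\dots,m\}.\tag{1.2}$$

Throughout, the $s_j$ are nonconstant affine functions, $q$ is a convex quadratic, and all data are rational. The set $K$ has nonempty interior, and either $K$ is bounded or $q$ is strictly convex. For $q=0$, the number $Z$ is the volume of a polytope.

Randomized methods approximate volumes and Gaussian measures in polynomial time [10, 5], while exact computation is #P-hard [9]. Deterministic methods that access a convex body through membership queries need exponential time even for a constant factor [12, 1], and singly exponential time suffices [7, 6]. The lower bound does not apply when the inequalities are given. Still, we know of no earlier deterministic method for general polytopes that reaches a constant factor in time $2^{o(n)}$, even when $m=2n$.

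Our main result, Thm. 4.2, computes $\log Z$ within $\varepsilon\in(0,1/2]$ deterministically in time

$$\exp\big(O(n^{3/4}\log^{13}(mn/\varepsilon))\big)\cdot\operatorname{poly}(\text{input size}).\tag{1.3}$$

The first factor is $\exp(n^{3/4+o(1)})$ when $m$ and $1/\varepsilon$ are at most quasi-polynomial in $n$. No condition number appears. We do not obtain polynomial time, and the method is not meant to compete numerically with sampling.

The proof has two parts. First, when the inequalities are replaced by sufficiently soft factors, a Langevin sampler can be run with few random bits, and all their values can be enumerated. Second, almost all of (1.2) is a *positive* sum of subexponentially many integrals, each of which is soft once about $n^{3/4}$ coordinates are fixed. Positivity means that relative errors are not amplified.

Sec. 2 describes the decomposition and the algorithm, and Sec. 3 analyzes them for well-scaled instances. Sec. 4 removes the scaling assumption and discusses earlier work. Sec. 5 returns to (1.1), giving a faster method for correlation matrices whose eigenvalues are not too small, and then the lower oracle.

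## 2. Designing a Deterministic Integration Method.

**2.1. Initial setting.** The letter $C$ denotes absolute constants that may change from line to line. A density is *isotropic* if it has mean zero and identity covariance. We use the following known facts.

- **(F1)** Marginals of log-concave functions are log-concave [22].
- **(F2)** An integrable log-concave $f$ on $\mathbb R^n$ with barycenter $\bar y$ satisfies $\sup f\le e^nf(\bar y)$ [13].
- **(F3)** An isotropic log-concave density on $\mathbb R^r$ is bounded by $C^r$ (the slicing theorem [18]).
- **(F4)** If $Y\in\mathbb R^r$ has an isotropic log-concave density $f$, then $\mathbb P[|Y|>R\sqrt r]\le e^{1-R}$, and $|\log f(y)-\log f(0)|\le9r|y|$ for $|y|\le1/9$ [19, §5].

Let $\mu$ be the probability measure with density $\mathbf 1_Ke^{-q}/Z$. We call it *$\kappa$-round* if its mean has norm at most $\kappa$ and its covariance lies between $\kappa^{-1}I$ and $\kappa I$. Until Thm. 4.2 we assume this, for an absolute constant $\kappa$ fixed in the proof of that theorem.

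By the facts above, every $r$-dimensional marginal of $\mu$ has density at most $C^r$. Moreover, for $R\ge1$,

$$\mu(|y|>CR\sqrt n)\le e^{-R},\qquad |\nabla q(0)|+\|\nabla^2q\|\le Cn,\qquad e^{-q(y)}\le Ze^{Cn(1+|y|)}.\tag{2.1}$$

The second bound holds because, by (F4), $q$ varies by at most $Cn$ on a ball of constant radius around the mean. The third follows from the tangent inequality at the mean and (F3).

We normalize so that $q(0)=0$ and each $a_j:=\nabla s_j$ is a unit vector. The parameters are

$$\begin{gathered}M=\lceil mn/\varepsilon\rceil^{C_0},\qquad \ell=\lceil3\log M\rceil,\qquad N=\lceil n^{3/4}\rceil,\\ \sigma=\frac1{C_1n\ell^2},\qquad \eta=N\sigma,\qquad t=\frac Nn,\qquad k=C_2N\ell^2.\end{gathered}\tag{2.2}$$

The integers $C_1,C_2,C_0$ are large absolute constants, chosen in that order.

**2.2. Handling hard inequalities.** Our soft version of the indicator of a half-line is
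$$\chi(u)=(1+e^{-u})^{-M}.$$
It is increasing, both $\chi$ and $\chi'$ are log-concave, and

$$\chi(\ell)\ge1-M^{-2},\qquad\chi(1)\le e^{-M/4},\qquad\chi'\le M\chi,\qquad|\chi''|\le M\chi'.\tag{2.3}$$

A *state* $S$ consists of a set $J$ of *pinned* indices, scales $\rho_j>0$, and factors $\phi_j:\mathbb R\to\mathbb R$, where $\phi_j(s)=\chi(s/\rho_j)$ for $j\notin J$. It represents the function
$$f_S(y)=\mathbf 1_K(y)\,e^{-q(y)}\prod_{j=1}^m\phi_j(s_j(y)).$$
The *root* state has $J=\emptyset$ and all $\rho_j=1/M$.

Let $d_j$ be the distance from $a_j$ to $\operatorname{span}\{a_i:i\in J\}$, rounded up to an integer power of two, with zero left unchanged. An index is *stiff* if $\rho_j<\eta d_j$. A state without stiff indices is *terminal*. At any other state two kinds of move are allowed.

– **Pin.** Add one stiff index to $J$, changing nothing else. This gives one child.

– **Split.** For each stiff $j$ put $\rho_j'=\rho_j+\sigma d_j$. In the *successful* child, all stiff indices receive their new scales. There is one further child for each stiff $j$. In it, the stiff indices smaller than $j$ receive their new scales, and $j$ is added to $J$ with the factor

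$$\phi_j(s)=\chi(s/\rho_j)-\chi(s/\rho_j').\tag{2.4}$$

We also need a Gaussian factor in every direction. It is supplied by

$$\Theta(y)=e^{-u(y)}\sum_{l=0}^k\frac{u(y)^l}{l!}\le1,\qquad u(y)=\frac t2\sum_{i=1}^n(1+y_i^2).\tag{2.5}$$

We write $I_S=\int f_S\,\Theta$.

**2.3. An integration algorithm for round instances.** The best move at a state depends on information that we cannot compute directly. Every choice gives a lower bound on $Z$, so the algorithm tries them all.

**Algorithm 2.1.**

**Step 0 (Initialization)** Set the parameters (2.2) and form the root.

**Step 1 (Tree generation)** Generate all states reachable in at most $k$ moves.

**Step 2 (Terminal states)** Give each terminal state the estimate $\hat I_S$ of $I_S$ from Lem. 3.6 as its value. Give value zero to nonterminal states at depth $k$.

**Step 3 (Backward recursion)** Give each remaining state the maximum, over its moves, of the sum of the values of the children. Return the value $\hat Z$ of the root.

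A *strategy* selects one move at each nonterminal state that it reaches, and stops at depth $k$. Thus $\hat Z$ is the maximum over strategies of the sum of $\hat I_S$ over the terminal states reached. A strategy reaches at most $(m+1)^k$ terminal states.

**Proposition 2.2** (Consequences of the moves).

*(i) Every $f_S$ is nonnegative and log-concave. For each move, the functions of the children sum to that of the parent.*

*(ii) For every strategy, the sum of $I_S$ over its terminal states is at most $Z$.*

*(iii) A state reached after $N$ successful splits is terminal.*

*Proof.* For $s\ge0$, the factor (2.4) equals $\int\mathbf 1[s/\rho_j'\le u\le s/\rho_j]\,\chi'(u)\,du$, which is log-concave by (F1). The sum over the children of a split telescopes. This gives (i), and (ii) follows from $f_{\rm root}\Theta\le\mathbf 1_Ke^{-q}$.

Along a branch, $\rho_j$ never decreases and $d_j$ never increases. An index that is stiff now was therefore stiff at every earlier split. After $N$ successful splits it would satisfy $\rho_j\ge N\sigma d_j=\eta d_j$, a contradiction. □

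## 3. Error Analysis.

Lem. 3.1 and 3.2 show that some strategy captures almost all of $Z$. Lem. 3.3–3.5 treat smooth integrals, and Lem. 3.6 applies them to terminal states.

**Lemma 3.1** (Successful splits). *Let $S$ be nonterminal and let $\bar y$ be the barycenter of $f=f_S$. Suppose that*

$$s_j(\bar y)\ge5n\ell\sigma d_j\tag{3.1}$$

*for every stiff $j$. Then the function $f'$ of the successful child satisfies $\int f'\ge\frac12\int f$.*

*Proof.* Put $\theta=1/(4n)$. For $y\in K$ let $y'=(1-\theta)y+\theta\bar y$. Fix a stiff $j$ and set $u=\min\{s_j(y)/\rho_j,\ell\}$. Since $\rho_j<\eta d_j\le n\sigma d_j$, condition (3.1) gives
$$\rho_j'\big((1-\theta)u+\theta\ell\big)\le(1-\theta)s_j(y)+\theta\ell\,(\rho_j+4n\sigma d_j)\le s_j(y').$$
Also $\chi(u)\ge\chi(s_j(y)/\rho_j)\,\chi(\ell)$. By monotonicity and log-concavity of $\chi$,
$$\chi(s_j(y')/\rho_j')\ge\chi(s_j(y)/\rho_j)^{1-\theta}\chi(\ell).$$

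Let $g$ be $f$ with the stiff factors removed. It is log-concave and $g\ge f$, so $g(y')\ge g(y)^{1-\theta}f(\bar y)^\theta$. Multiplying these inequalities and using (F2),
$$f'(y')\ge\chi(\ell)^mf(y)^{1-\theta}f(\bar y)^\theta\ge\chi(\ell)^me^{-1/4}f(y).$$
The map $y\mapsto y'$ has Jacobian $(1-\theta)^n\ge3/4$, and $\chi(\ell)^m\ge0.9$ by (2.3). Integration gives the claim. □

**Lemma 3.2** (A short strategy). *For some strategy, the sum of $I_S$ over its terminal states is at least $(1-\varepsilon/4)Z$.*

*Proof.* One-dimensional marginals of $\mu$ have bounded density, so

$$\int f_{\rm root}\ge\chi(\ell)^m\,(1-Cm\ell/M)\,Z\ge(1-\varepsilon/8)Z.\tag{3.2}$$

Use the following rule, at first without a depth limit. If some stiff index violates (3.1), pin the smallest such index. Otherwise, split. Every branch ends, by Prop. 2.2(iii) and because each step other than a successful split enlarges the pinned span.

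Follow a random branch, choosing children with probabilities proportional to their integrals. At the last state draw $Y$ with density proportional to its function. By Prop. 2.2(i), conditionally on passing through $S$, the vector $Y$ has density proportional to $f_S$. In particular, by (3.2), the law of $Y$ is at most $2\mu$.

*Number of splits.* Each split succeeds with conditional probability at least $1/2$, by Lem. 3.1. By Prop. 2.2(iii) and Hoeffding's inequality, more than $k_1:=4N+8\ell$ splits occur with probability at most $e^{-k_1/8}\le e^{-\ell}$.

*Number of pin moves.* Let $W\ge0$ be a log-concave random variable. Its survival function is log-concave and is at most $1/3$ at $3\mathbb EW$, so $\mathbb P[W>3\ell\,\mathbb EW]\le e^{-\ell}$. Apply this to $s_j(Y)$, conditionally on a state where the rule pins $j$. A branch has at most $n$ pin moves. Hence, outside an event of probability $ne^{-\ell}$, every pin move on the branch satisfies

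$$0\le s_j(Y)\le15n\ell^2\sigma d_j=15d_j/C_1,\tag{3.3}$$

with $d_j$ taken just before the move.

Put $r=\lceil k_1\log(m+1)\rceil+\ell$. Only splits create branching. So at most $(m+1)^{k_1}$ states are produced by an $r$-th pin move that is preceded by at most $k_1$ splits.

Fix such a state. The normals of its $r$ pin moves are linearly independent, with Gram–Schmidt lengths at least the corresponding $d_j/2$. The inequalities (3.3) thus confine the projection of $Y$ on their span to a fixed parallelepiped of volume at most $(30/C_1)^r$. By the bound on marginals, this event has probability at most $2(30C/C_1)^r\le2e^{-r}$ for large $C_1$. Summing over the states gives at most $2e^{-\ell}$.

For large $C_2$ we have $k_1+r\le k$. The branch therefore ends within $k$ moves with probability at least $1-(n+3)e^{-\ell}$.

Finally, $1-\Theta$ is a Poisson tail probability, so $1-\Theta\le2^{-k}e^{u}$. For large $C_2$ this is at most $e^{-\ell}$ on $|y|\le C\ell\sqrt n$. Then (2.1) gives $\int(1-\Theta)\,d\mu\le2e^{-\ell}$. The total loss from (3.2) is at most $(n+5)e^{-\ell}Z\le\varepsilon Z/8$. □

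The next three lemmas do not depend on the decomposition. They concern a potential on $\mathbb R^n$ of the form

$$U(x)=q_0(x)+\sum_{j=1}^m\psi_j(\langle b_j,x\rangle),\qquad\nabla^2q_0\succeq I,\qquad|b_j|\le B.\tag{3.4}$$

Here $q_0$ is quadratic, $B$ is a positive integer, and the $\psi_j$ are smooth and convex, with

$$|\psi_j^{(l+1)}|\le l!\,2^{l+1}\omega_j\quad(l\ge1),\qquad\text{where }\omega_j:=\psi_j''+\frac1{mB^2}.\tag{3.5}$$

Let $\Lambda\ge2$ be an upper bound for $n$, $m$, $B$, $\|\nabla^2q_0\|$, $|\nabla U(0)|$, $\sup\omega_j$ and $1/\varepsilon$. Then $I\preceq\nabla^2U\preceq LI$ with $L=2\Lambda^4$.

For $0<h\le1/L$ the map $F(x)=x-h\nabla U(x)$ is nonexpansive. We regard the Langevin iterates

$$X_0=0,\qquad X_{i+1}=F(X_i)+\sqrt{2h}\,v_i\quad(0\le i<T)\tag{3.6}$$

as functions of $v=(v_0,\dots,v_{T-1})\in\mathbb R^{nT}$. Tensors carry the Hilbert–Schmidt norm. The following bound does not involve $n$, $m$ or $T$.

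**Lemma 3.3** (Derivatives of the iteration). *For integers $1\le r\le D$, every unit vector $e$, every $i\le T$ and every $v$,*
$$\|\nabla^r\langle e,X_i\rangle(v)\|\le r!\,(16D)^{2r}B^{r-1}.$$

*Proof.* Fix $v$ and put
$$H_i=\nabla^2U(X_i),\qquad\omega_{ij}=\omega_j(\langle b_j,X_i\rangle),\qquad G_i=(hH_i)^{1/2}\preceq I.$$
By (3.4) and (3.5), $\sum_j\omega_{ij}b_jb_j^\top\preceq H_i$. For an array $f=(f_{ij})$ write $\|f\|_\omega^2=h\sum_{i<T,\,j}\omega_{ij}f_{ij}^2$.

Suppose that $y_0=0$ and $y_{i+1}=(I-hH_i)y_i+G_i\zeta_i$. Then
$$|y_{i+1}|^2\le|y_i|^2-2\langle G_iy_i,G_iy_i-\zeta_i\rangle+|G_iy_i-\zeta_i|^2=|y_i|^2-|G_iy_i|^2+|\zeta_i|^2.$$
Summation gives

$$\max_i|y_i|^2\le\sum_i|\zeta_i|^2,\qquad\|(\langle b_j,y_i\rangle)\|_\omega^2\le\sum_i|\zeta_i|^2.\tag{3.7}$$

For a symmetric tensor $W$ of order $r$, let $y_i=\nabla^rX_i[W]/r!$. Let $\alpha_r$ be the least constant such that $\max_i|y_i|$ and $\|(\langle b_j,y_i\rangle)\|_\omega$ are at most $\alpha_r\|W\|$ for all such $W$. Put $A^r_{ij}=\nabla^r\langle b_j,X_i\rangle/r!$. These tensors are symmetric, so for every tensor $W$ of order $r$,

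$$\|A^r_{ij}\|\le B\alpha_r,\qquad\|(\langle A^r_{ij},W\rangle)\|_\omega\le\alpha_r\|W\|.\tag{3.8}$$

For $r=1$, differentiate (3.6) and apply (3.7) with $\zeta_i=\sqrt2H_i^{-1/2}W_i$. This gives $\alpha_1\le\sqrt2$.

For $r\ge2$, the chain rule gives $y_{i+1}=(I-hH_i)y_i-h\sum_j\omega_{ij}f_{ij}b_j$, where
$$f_{ij}=\sum_{l=2}^r\frac{\psi_j^{(l+1)}(\langle b_j,X_i\rangle)}{l!\,\omega_{ij}}\sum_{r_1+\dots+r_l=r}\big\langle A^{r_1}_{ij}\otimes\dots\otimes A^{r_l}_{ij},W\big\rangle$$
and the inner sum runs over positive integers. Take $\zeta_i=-\sqrt hH_i^{-1/2}\sum_j\omega_{ij}f_{ij}b_j$. Since $\sum_j\omega_{ij}b_jb_j^\top\preceq H_i$, we have $\sum_i|\zeta_i|^2\le\|f\|_\omega^2$.

To bound one product, view $W$ as a matrix whose columns $W_\nu$ are tensors of order $r_1$. The Cauchy–Schwarz inequality and the first bound in (3.8) give
$$\big\langle A^{r_1}_{ij}\otimes\dots\otimes A^{r_l}_{ij},W\big\rangle^2\le(B\alpha_{r_2})^2\cdots(B\alpha_{r_l})^2\sum_\nu\langle A^{r_1}_{ij},W_\nu\rangle^2.$$
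Apply the second bound in (3.8) to each column. With (3.5) and (3.7), this yields
$$B\alpha_r\le\sum_{l=2}^r2^{l+1}\sum_{r_1+\dots+r_l=r}(B\alpha_{r_1})\cdots(B\alpha_{r_l}).$$
The inner sum has at most $D^{l-1}$ terms, and $\sum_{l\ge2}2^{l+1}16^{1-l}=4/7$. Induction therefore gives $B\alpha_r\le B^r(16D)^{2r-1}$. □

Below, $\|\cdot\|_p$ is the $L^p$ norm of a random variable or vector.

**Lemma 3.4** (Replacing a small part of the noise). *Let $D\ge2$ and $\tau=1/(2000D^3B)$. Let $G$ be standard Gaussian in $\mathbb R^{nT}$, and let $V$ have the same moments as $G$ up to degree $2D^2$. For every $v^0\in\mathbb R^{nT}$,*
$$\Big|\,\|X_T(v^0+\tau V)\|_2-\|X_T(v^0+\tau G)\|_2\Big|\le12\,T\Lambda^32^{-D}.$$

*Proof.* Regard $X_i$ as a function of $g$, with $v=v^0+\tau g$. Let $P_i$ be its Hermite expansion truncated to degrees below $D$.

For a scalar function $f$ with bounded derivatives, the part of Hermite degree at least $r$ has squared norm at most $\mathbb E\|\nabla^rf(G)\|^2/r!$. By Lem. 3.3, for $1\le r\le D$ this part of $\langle e,X_i\rangle$ has norm at most $\vartheta^r/B$, where
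$$\vartheta=\tau B(16D)^2\sqrt D\le\frac1{5\sqrt{2D}}.$$
In particular, $\|X_i-P_i\|_2\le\sqrt n\,2^{-D}$ under $G$.

Put $p_{ij}=\langle b_j,P_i-\mathbb EP_i(G)\rangle$. By Gaussian hypercontractivity [20], the $L^{2D}$ norm of a polynomial of degree $r$ is at most $(2D)^{r/2}$ times its $L^2$ norm. Hence
$$\|p_{ij}\|_{2D}\le\sum_{r\ge1}5^{-r}=1/4.$$
This also holds under $V$, since $p_{ij}^{2D}$ has degree at most $2D^2$.

In $F(P_i)$, replace each $\psi_j'$ by its Taylor polynomial of degree $D-1$ at $\langle b_j,\mathbb EP_i(G)\rangle$. The result is a polynomial map $\tilde F_i$ of degree at most $D^2$. By (3.5),
$$|F(P_i)-\tilde F_i|\le2B\Lambda\sum_j|2p_{ij}|^D\quad\text{everywhere}.$$
Thus $\|F(P_i)-\tilde F_i\|_2\le2\Lambda^32^{-D}$ under both laws.

The polynomial $R_i=P_{i+1}-\tilde F_i-\sqrt{2h}\,v_i$ has the same $L^2$ norm under both laws. Under $G$, (3.6) and nonexpansiveness bound that norm by $(2\sqrt n+2\Lambda^3)2^{-D}$. Therefore, under $V$,
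$$\|P_{i+1}-F(P_i)-\sqrt{2h}\,v_i\|_2\le6\Lambda^32^{-D}.$$
Since $P_0=X_0$ and $F$ is nonexpansive, $\|X_T-P_T\|_2\le6T\Lambda^32^{-D}$ under $V$. The same bound holds under $G$, and $\|P_T\|_2$ is equal under the two laws. □

**Lemma 3.5** (Smooth integrals). *Under (3.4) and (3.5), $\log\int e^{-U}$ can be computed deterministically within $\varepsilon$ in $\exp(O(B^2\log^9\Lambda))$ steps. A step is a bit operation, or an evaluation of $U(0)$ or $\nabla U$ to accuracy $\Lambda^{-O(1)}$.*

*Proof.* Let $\pi$ have density proportional to $e^{-U}$. Strong convexity gives $(\mathbb E_\pi|x|^2)^{1/2}\le|\nabla U(0)|+\sqrt n\le2\Lambda$. We first compute this quantity to any prescribed accuracy $\delta=\Lambda^{-O(1)}$.

By [8, Thm. 1], when $I\preceq\nabla^2U\preceq LI$ and $h\le2/(1+L)$, the quadratic Wasserstein distance between the law of $X_T(G)$ and $\pi$ is at most
$$(1-h)^T(\mathbb E_\pi|x|^2)^{1/2}+1.65L\sqrt{hn}.$$
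Choose $1/h$ and $T$ of size $\Lambda^{O(1)}$ so that this is at most $\delta/4$.

The vector $G$ has the law of $\tau$ times a sum of $\tau^{-2}$ independent standard Gaussian vectors. Replace these one at a time by independent copies of $V$. Conditioning on the other summands, Lem. 3.4 and Minkowski's inequality show that $\|X_T\|_2$ changes in total by at most $12\tau^{-2}T\Lambda^32^{-D}$. This is at most $\delta/4$ for some $D=O(\log\Lambda)$.

To construct $V$, evaluate a uniformly random polynomial of degree below $2D^2$ at $nT$ distinct points of the field with $2^s$ elements. Identify the values with integers $\nu_a\in[0,2^s)$. They are uniform and $2D^2$-wise independent. Let $\Phi$ be the standard normal distribution function, let the $\theta_a$ be independent and uniform on $(0,1)$, and put
$$V_a=\Phi^{-1}\big((\nu_a+\theta_a)2^{-s}\big).$$
This vector has the required moments.

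Replacing every $\theta_a$ by $1/2$ changes each coordinate by $2^{-\Omega(s)}$ in $L^2$. The map $X_T$ is $\sqrt2$-Lipschitz, by the bound on $\alpha_1$ above. So some $s=O(\log\Lambda)$ makes this error at most $\delta/4$.

The noise now depends on $2D^2s\tau^{-2}=O(B^2\log^9\Lambda)$ bits, and we average $|X_T|^2$ over all their values. Rounding errors in (3.6) accumulate at most additively, because $F$ is nonexpansive.

It remains to recover the integral. Let $Z_\beta=\int e^{-U-\beta|x|^2/2}$, and let $\pi_\beta$ be the corresponding law. Then
$$\log Z_0=\log Z_{\bar\beta}+\frac12\int_0^{\bar\beta}\mathbb E_{\pi_\beta}|x|^2\,d\beta.$$
The bounds $0\le U(x)-U(0)-\langle\nabla U(0),x\rangle\le L|x|^2/2$ and Jensen's inequality give
$$\Big|\log Z_{\bar\beta}+U(0)-\frac n2\log\frac{2\pi}{\bar\beta}\Big|\le\frac{Ln+\Lambda^2}{2\bar\beta}.$$
So we can take $\bar\beta=\Lambda^{O(1)}$. The integrand is nonincreasing and at most $4\Lambda^2$, hence a Riemann sum with $\Lambda^{O(1)}$ nodes suffices. At each node the first part applies, with $\Lambda$ replaced by $\Lambda^{O(1)}$. □

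**Lemma 3.6** (Terminal states). *For a terminal state $S$ of depth at most $k$, one can compute in time (1.3) a number $\hat I_S$ with*
$$|\hat I_S-I_S|\le\frac\varepsilon8I_S+e^{-M/8}Z.$$

*Proof. Removing the indicator.* Replace each factor $\phi_j$ of type (2.4) by $\max\{\phi_j,0\}+e^{-M/4}$, and delete $\mathbf 1_K$. Call the result $\tilde f$. Outside $K$ some factor is at most $e^{-M/4}$, so everywhere
$$|\tilde f-f_S|\le2me^{-M/4}e^{-q}.$$
From $\Theta\le2^ke^{-u/2}$ and (2.1),
$$\Theta e^{-q}\le Z\exp(Cn^3\ell^2-t|y|^2/8).$$
For large $C_0$, the integral of the right side is at most $e^{M/10}Z$, and its integral over $|y|\ge M$ is at most $e^{-M}Z$. It is therefore enough to integrate $\tilde f\Theta$ with relative error $\varepsilon/8$, and any part of $\{|y|\ge M\}$ may be omitted.

The logarithms of the modified factors are $M^{O(1)}$-Lipschitz. Indeed, write (2.4) as $s\int_{1/\rho_j'}^{1/\rho_j}\chi'(sv)\,dv$. For $s\ge\rho_j$, (2.3) gives $|\phi_j'|\le M(M+1)\phi_j$. For $0\le s\le\rho_j$, it gives $|\phi_j'|\le M^2e^{-M/4}$.

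*Reduction to slices.* Expanding the powers in (2.5) writes $\tilde f\Theta$ as at most $(n+1)^k$ positive terms. Each is a constant times
$$\tilde f(y)\,e^{-t|y|^2/2}(1+y_{i_1}^2)\cdots(1+y_{i_l}^2),\qquad l\le k.$$
For one term, let $E$ be spanned by the pinned normals and the coordinate vectors with indices $i_1,\dots,i_l$. Then $\dim E\le2k$. Let $\mathcal I(w)$ be the integral of the term over $w+E^\perp$, for $w\in E$. In orthonormal coordinates we need only $w\in[-M,M]^{\dim E}$.

The logarithm of the term has gradient at most $M^{O(1)}(1+|y|)$. On each slice the term is $t$-strongly log-concave, so $|y|$ has mean $M^{O(1)}$ under the slice law. Hence $\log\mathcal I$ is $M^{O(1)}$-Lipschitz on the box. A grid of $M^{O(k)}$ points integrates $\mathcal I$ with relative error $\varepsilon/32$.

*Evaluation of a slice.* Put $y=w+x/\sqrt t$ with $x\in E^\perp$. The pinned factors and the polynomial factors are constant in $x$. What remains is $e^{-U}$ with $U$ as in (3.4), where each $\psi_j$ is a translate of $\psi=-\log\chi$. Since $S$ is terminal,
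$$|b_j|=\frac{\operatorname{dist}(a_j,E)}{\rho_j\sqrt t}\le\frac1{\eta\sqrt t},\qquad\text{so we can take }B^2=O(n^{3/4}\ell^4).$$

To check (3.5), put $\varsigma=1/(1+e^u)$. Direct calculation gives
$$\psi'(u+z)-\psi'(u)=\psi''(u)\,\frac{1-e^{-z}}{1+\varsigma(e^{-z}-1)}.$$
The fraction has modulus at most $2$ for complex $|z|\le1/2$. Cauchy's estimate yields $|\psi^{(l+1)}|\le l!\,2^{l+1}\psi''$.

By (2.1), we may take $\Lambda=M^{O(1)}$. Lem. 3.5 then evaluates each slice with relative error $\varepsilon/32$ in $\exp(O(n^{3/4}\ell^{13}))$ steps. This dominates the number of terms and grid points. □

## 4. Link with the Original Problem.

**4.1. Complexity results.** We first combine the estimates for round instances.

**Lemma 4.1** (Round instances). *If $\mu$ is $\kappa$-round, Algorithm 2.1 runs in time (1.3) and $|\log\hat Z-\log Z|\le\varepsilon$.*

*Proof.* Over all its moves a state has at most $2m+1$ children, so there are $\exp(O(n^{3/4}\ell^3))$ states. For any strategy, the additive errors in Lem. 3.6 total at most $(m+1)^ke^{-M/8}Z\le\varepsilon Z/8$. Prop. 2.2(ii) and Lem. 3.2 now give $|\hat Z-Z|\le\varepsilon Z/2$. □

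**Theorem 4.2** (Deterministic integration over polyhedra). *Let $K\subset\mathbb R^n$ be given by $m\ge1$ rational inequalities and have nonempty interior. Let $q$ be a rational convex quadratic. Suppose that $K$ is bounded or $q$ is strictly convex. For $\varepsilon\in(0,1/2]$, a deterministic algorithm computes $\log\int_Ke^{-q}$ within $\varepsilon$ in time (1.3).*

*Proof.* We use Lem. 4.1 itself to find round coordinates.

By convex quadratic and linear programming, find in polynomial time a rational interior point $y^0$ with $q(y^0)\le\min_Kq+1$. Let $Z(\beta)$ and $\mu_\beta$ be the integral and the law associated with $q+\beta|y-y^0|^2$ on $K$.

Put $\gamma=1-1/(2n)$. The contraction $y\mapsto y^0+\gamma(y-y^0)$ maps $K$ into itself and raises $q$ by at most $1/2$. Thus
$$Z(\beta)\ge\gamma^ne^{-1/2}Z(\gamma^2\beta),\qquad\text{and so}\qquad\mu_\beta\le4\mu_{\gamma^2\beta}.$$

Let $\mathcal P$ be a sufficiently large polynomial in the input size. For $\beta=2^{\mathcal P}$, centering at $y^0$ and scaling make $\mu_\beta$ nearly standard Gaussian, and in particular $2$-round. Also $\mathbb E_\mu|y-y^0|^2\le2^{\mathcal P}$, by the bit size of the vertices of $K$ or by strict convexity of $q$. So Jensen's inequality gives $\mu_\beta\le4\mu$ once $\beta\le2^{-\mathcal P}$. We obtain a sequence of polynomially many laws, ending with $\mu$, in which consecutive members satisfy $\nu\le4\nu'$.

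Suppose $\nu$ is $2$-round in the current coordinates. In a fixed direction let $\varsigma,\varsigma'$ be the standard deviations of $\nu,\nu'$. Domination gives $\varsigma\le2\varsigma'$, and the two means differ by at most $2\varsigma'$. By Chebyshev's inequality, some interval of length $4\varsigma$ has $\nu'$-mass at least $3/16$, so (F3) gives $\varsigma'\le C\varsigma$. Hence $\nu'$ is $(\kappa/2)$-round for an absolute $\kappa$. This fixes $\kappa$.

By the exponential tails in (F4), tilting $\nu'$ by $e^{\langle g,y\rangle}$ leaves it $\kappa$-round when $|g|$ is below a small absolute constant. For such $g$, the logarithm of the tilted integral has third derivatives along unit vectors bounded by $C$. Its gradient and Hessian at $g=0$ are the mean and covariance of $\nu'$.

Take finite differences with step $\delta=1/(C'n)$, for a large constant $C'$, using values of accuracy $\delta^3$ from Lem. 4.1. They give every entry of the mean and covariance within $O(\delta)$. This yields a rational affine map that makes $\nu'$ $2$-round. Standard deviations change by bounded factors along the sequence, so all these maps can be kept at polynomial bit size.

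At the end of the sequence $\mu$ is round. Apply Lem. 4.1 and account for the Jacobian. □

**Corollary 4.3** (Volumes). *The volume of a full-dimensional polytope given by $m$ rational inequalities in $\mathbb R^n$ can be approximated deterministically within a factor $e^{\pm\varepsilon}$ in time (1.3).*

*Proof.* Take $q=0$. □

**Corollary 4.4** (Gaussian probabilities). *Let $\xi\in\mathbb R^n$ be Gaussian with rational mean and covariance, possibly singular. The probability of a rational rectangle, with infinite endpoints allowed, can be approximated deterministically within a factor $e^{\pm\varepsilon}$ in time $\exp(O(n^{3/4}\log^{13}(n/\varepsilon)))$ times a polynomial in the input size.*

*Proof.* A rational $LDL^\top$ factorization writes $\xi$ as an affine image of a nondegenerate Gaussian vector of dimension at most $n$. The event becomes a polyhedron with at most $2n$ inequalities. If its interior is empty, which linear programming detects, the probability is zero. Otherwise apply Thm. 4.2. □

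**4.2. Relation with previous work.** The general deterministic volume algorithms of Dadush and Vempala [7] and Dadush [6] need only queries to the body, and take time exponential in $n$. By [12, 1], access to the inequalities is essential for Cor. 4.3. For explicit polyhedra in standard form, Barvinok and Rudelson [3] give a polynomial-time estimate within a factor exponential in the number of equations. Barvinok [2] obtains quasi-polynomial algorithms for Gaussian and exponential integrals under conditions that exclude complex zeros. Thm. 4.2 needs no such condition.

For *additive* error, the generators in [15, 4] approximate Gaussian measures of polyhedra in quasi-polynomial time when the error is fixed. Approximate inclusion–exclusion [16] reduces additive accuracy $\delta$ to probabilities in dimension roughly $\sqrt{m\log(1/\delta)}$. Neither gives a subexponential relative approximation of an exponentially small probability.

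Several ingredients are borrowed.

– Sums of independent moment-matching Gaussian vectors, replaced one at a time, are used by Kane [17] for polynomial threshold functions. The concentration of polynomials under small Gaussian perturbations is central in [21].

– Lowering a Gaussian weight gradually, and rescaling along a sequence of measures, come from randomized volume computation [10, 5].

– Decomposing a measure into simpler pieces at a small cost in entropy is in the spirit of Eldan [11].

The steps that we believe to be new are the derivative and residual bounds of Lem. 3.3 and 3.4, and the decomposition in Lem. 3.1 and 3.2.

## 5. Application: Gaussian Joint Chance Constraints.

**5.1. Nondegenerate correlations.** When the correlation matrix has no small eigenvalue, the inequalities are already soft and the decomposition is unnecessary.

**Theorem 5.1** (Eigenvalues bounded below). *Let $\xi\sim N(0,\Sigma)$, where $\Sigma$ is a rational $n\times n$ correlation matrix and $\Sigma\succeq\lambda I$ for a given rational $\lambda>0$. Consider a rational rectangle with nonempty interior whose finite endpoints have modulus at most $R\ge1$. Its probability can be approximated deterministically within a factor $e^{\pm\varepsilon}$ in time*
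$$\exp\big(O(\lambda^{-1}\log^{12}(nR/(\lambda\varepsilon)))\big)\cdot\operatorname{poly}(\text{input size}).$$

This is quasi-polynomial when $1/\lambda$ is polylogarithmic in $n$ and $R/\varepsilon$ is polynomial.

*Proof.* Write $\xi=\sqrt\lambda\,\zeta+(\Sigma-\lambda I)^{1/2}x$ with independent standard Gaussian vectors $\zeta,x$, and integrate out $\zeta$. The rows of $(\Sigma-\lambda I)^{1/2}$ have norm at most one. We get a potential (3.4) with vectors of norm at most $\lambda^{-1/2}$ and functions of the form
$$\psi=-\log P,\qquad P(u)=\Phi(b-u)-\Phi(a-u).$$

Fix $u$. Let $W$ be a standard Gaussian conditioned on $[a-u,b-u]$, with mean $\bar w$. Put $\delta=\min\{b-u,u-a\}$, and assume by symmetry that $\delta=b-u$. Integration by parts gives
$$1\ge\psi''(u)=1-\operatorname{Var}W\ge(\delta-\bar w)\frac{\Phi'(\delta)}{P(u)}\ge\frac12e^{-\delta_+^2/2}.$$
For the last step, $\delta-W\ge0$ has density at most $H=e^{\delta_+^2/2}\Phi'(\delta)/P(u)$, and hence mean at least $1/(2H)$.

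We claim that, for every $\Gamma\ge3$ and $l\ge2$,

$$|\psi^{(l)}|\le C\,l!\,\Gamma^l\big(\psi''+e^{-\Gamma^2/2}\big).\tag{5.1}$$

Suppose first that $\delta\le3$, so that $\psi''(u)\ge1/C$. We have
$$\psi(u+z)=\psi(u)-z\bar w+z^2/2-\log\mathbb Ee^{z(W-\bar w)}.$$
Convexity of $\psi$ gives $\mathbb Ee^{z(W-\bar w)}\le e^{z^2/2}$ for real $z$. Using $|e^w-1-w|\le2(\cosh|w|-1)$, the expectation is within $2(e^{1/8}-1)<0.27$ of one for complex $|z|\le1/2$. Cauchy's estimate gives $|\psi^{(l)}(u)|\le l!\,2^l$, and (5.1) follows.

If $\delta>3$ and $|z|\le1/\Gamma$, the Gaussian tail bound gives $|1-P(u+z)|\le3e^{-\min\{\delta,\Gamma\}^2/2}$. Hence $|\psi(u+z)|\le12(\psi''(u)+e^{-\Gamma^2/2})$, and Cauchy's estimate again gives (5.1).

Now put $\Gamma'=C\Gamma^3$, with $C\ge1$ from (5.1). Replace $\psi$ by $\psi(\cdot/\Gamma')$, multiply the vectors by $\Gamma'$, and set $B=\lceil\Gamma'/\sqrt\lambda\rceil$. Choose $\Gamma=O(\sqrt{\log(2n/\lambda)})$ so that $e^{-\Gamma^2/2}\le1/(nB^2)$. Since $C\Gamma^{l+1}\Gamma'^{\,1-l}\le1$ for $l\ge2$, (5.1) implies (3.5).

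Finally $|\psi'(0)|\le R/\sqrt\lambda+1$. So Lem. 3.5 applies with $\Lambda=(nR/(\lambda\varepsilon))^{O(1)}$. □

**5.2. Devising a lower oracle for the constraint.** Consider (1.1) with rational data, a positive definite covariance $\Sigma$, and $z^-<z^+$. Let $X$ be compact, and let the integer $\Delta\ge1$ bound $|\Sigma^{-1/2}A(y-x)|$ for $x,y\in X$.

**Corollary 5.2** (Guaranteed cuts). *At every rational $x\in X$, a deterministic algorithm computes $c_x$ and $g_x$ such that*
$$c_x\ge c(x)-\varepsilon,\qquad c_x+\langle g_x,y-x\rangle\le c(y)\quad\text{for all }y\in X.$$
*It runs in time $\exp(O(n^{3/4}\log^{13}(n\Delta/\varepsilon)))$ times a polynomial in the input size.*

*Proof.* Choose a rational square matrix $Q$ with $\Sigma/4\preceq QQ^\top\preceq\Sigma$. Then $c(x)=\tilde c(Q^{-1}Ax)$, where
$$\tilde c(w)=\log p-\log\mathbb P[z^-+Qw\le\xi\le z^++Qw].$$
This function is convex, and it equals $\frac12|\Sigma^{-1/2}Qw|^2$ minus the logarithm of a Laplace transform. So $0\preceq\nabla^2\tilde c\preceq I$.

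Take forward differences with step $\delta=\varepsilon/(14n\Delta)$, using values of accuracy $\delta^2$ from Cor. 4.4. Each partial derivative is obtained within $3\delta$. On $X$, the computed linearization differs from the exact tangent by at most $\delta^2+6\delta\sqrt n\Delta\le\varepsilon/2$. Subtract $\varepsilon/2$ from it. □

This oracle satisfies [23, (4.1)] with zero upper error, at feasible and infeasible points alike. It is therefore a lower oracle in the sense of [23, Cor. 4.1], with no probability of failure and no lower bound on $\varphi$.

## Conclusions.

When the number of inequalities and the inverse accuracy are polynomial in $n$, Gaussian probabilities of rational polyhedra and volumes of rational polytopes admit deterministic relative approximation in time $\exp(n^{3/4+o(1)})$, up to a polynomial factor in the input size. The exponent balances the roughly $(\eta+t)n$ coordinates treated by quadrature against the roughly $1/(\eta^2t)$ random bits that are enumerated. We have no reason to think it is optimal. Whether polynomial, or even quasi-polynomial, time suffices in general remains open.

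## REFERENCES

[1] I. Bárány and Z. Füredi, *Computing the volume is difficult*, Discrete Comput. Geom., 2 (1987).

[2] A. Barvinok, *Computing Gaussian and exponential integrals in $\mathbb R^n$*, arXiv:2606.23556, 2026.

[3] A. Barvinok and M. Rudelson, *A quick estimate for the volume of a polyhedron*, Israel J. Math., (2024).

[4] E. Chattopadhyay, A. De, and R. A. Servedio, *Simple and efficient pseudorandom generators from Gaussian processes*, Computational Complexity Conference, 2019.

[5] B. Cousins and S. Vempala, *Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume*, SIAM J. Comput., 47 (2018).

[6] D. Dadush, *Faster deterministic volume estimation in the oracle model via thin lattice coverings*, Symposium on Computational Geometry, 2015.

[7] D. Dadush and S. Vempala, *Near-optimal deterministic algorithms for volume computation via M-ellipsoids*, Proc. Natl. Acad. Sci. USA, 110 (2013).

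[8] A. S. Dalalyan and A. Karagulyan, *User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient*, Stochastic Process. Appl., 129 (2019).

[9] M. Dyer and A. Frieze, *On the complexity of computing the volume of a polyhedron*, SIAM J. Comput., 17 (1988).

[10] M. Dyer, A. Frieze, and R. Kannan, *A random polynomial-time algorithm for approximating the volume of convex bodies*, J. ACM, 38 (1991).

[11] R. Eldan, *Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation*, Probab. Theory Related Fields, 176 (2020).

[12] G. Elekes, *A geometric inequality and the complexity of computing volume*, Discrete Comput. Geom., 1 (1986).

[13] M. Fradelizi, *Sections of convex bodies through their centroid*, Arch. Math., 69 (1997).

[14] A. Genz, *Numerical computation of multivariate normal probabilities*, J. Comput. Graph. Statist., 1 (1992).

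[15] P. Harsha, A. Klivans, and R. Meka, *An invariance principle for polytopes*, J. ACM, 59 (2012).

[16] J. Kahn, N. Linial, and A. Samorodnitsky, *Inclusion-exclusion: exact and approximate*, Combinatorica, 16 (1996).

[17] D. M. Kane, *A small PRG for polynomial threshold functions of Gaussians*, Symposium on Foundations of Computer Science, 2011.

[18] B. Klartag and J. Lehec, *Affirmative resolution of Bourgain's slicing problem using Guan's bound*, Geom. Funct. Anal., 35 (2025).

[19] L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms, 30 (2007).

[20] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014, Chapter 11.

[21] R. O'Donnell, R. A. Servedio, L.-Y. Tan, and D. Kane, *Fooling Gaussian PTFs via local hyperconcentration*, arXiv:2103.07809, 2021.

[22] A. Prékopa, *Stochastic Programming*, Kluwer, 1995.

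[23] W. van Ackooij and C. Sagastizábal, *Constrained bundle methods for upper inexact oracles with application to joint chance constrained energy problems*, SIAM J. Optim., 24 (2014).
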